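\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\a{\alpha}
\def\g{\gamma}
\def\k{\kappa}
\def\l{\lambda}
\def\R{{\bf R}}
\title{Real-time transmission of convex classes of signals\\
via a one-bit channel near the entropy limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider zero-delay tracking of a deterministic signal over a noiseless
channel carrying one bit per sample. The signal belongs to a known symmetric
convex class of sequences in a $d$-dimensional normed space. Suppose that, on
every time interval, the signals that vanish before this interval can be encoded
non-causally with $1-\eta$ bits per sample and uniform error $\varepsilon$, where
$\eta>0$. We prove that a single causal code then tracks the entire class at all
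times with error at most $C(\eta,d)\varepsilon$. The constant does not depend on
the class, its memory, or the horizon. The same condition with $\eta=0$ is
necessary for tracking with error $\varepsilon$. Examples show that the rate
margin, the dependence on $d$, and convexity cannot be removed.
\end{abstract}

\section{Introduction}
This paper asks which signals can be followed in real time when each measurement
is represented by exactly one bit, and with what accuracy. The classical device
is adaptive delta modulation \cite{Ja,DDA}. Dokuchaev \cite{Do} modified it to
follow signals with bounded increments and occasional jumps, and proved
worst-case error bounds. He asked how much is lost through causality, compared
with an encoder that sees the whole signal in advance. He also asked for an
extension to vector signals.

For a class of deterministic signals, the non-causal limit is given by metric
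entropy \cite{KT}. The causal problem has been studied mainly for state space
models. For a finite-dimensional time-invariant linear system, the data-rate
theorem identifies the rate needed for a bounded error \cite{WB,TM,Na}; see
\cite{KPRS} for one-bit schemes with unbounded noise, and \cite{Sa,LM} for
entropy criteria for nonlinear systems. The error bounds there depend on the
particular system.

Direct comparisons with non-causal coding are known for stationary random
sources when the rate is an average. The closest one is due to Cont and Heidari
\cite{CH}, in the framework of \cite{NG}. Under a uniform error constraint, they
show that causal quantization loses at most one bit per sample, and much less for
regular densities. They allow the quantizer output to be entropy coded in blocks,
which delays transmission. For Gaussian sources and mean square error, see
\cite{ZKE}. Such results do not settle the present problem. A loss of one bit
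uses up the whole channel, and an average rate does not control bursts of
information that must meet a deadline.

We answer Dokuchaev's two questions for the worst-case uniform error and for every
known symmetric convex class of signals with values in a finite-dimensional
space. Causality and the constant bit rate together cost an arbitrarily small
fraction of the rate and a constant factor in the error. This factor depends only
on that fraction and on the dimension of a sample. The benchmark is non-causal
coding of the worst time interval, with the past given. No state space model or
stationarity is assumed. We know of no earlier bound of this kind that is uniform
over the classes, even for scalar outputs of linear systems with bounded input.
The constant is large, and no claim is made about computational efficiency.

\section{Problem statement and the results}
Let $V$ be a real normed space of dimension $d<\infty$. A signal is a sequence
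$x=(x_1,x_2,\dots)$ in $V$. Let $K$ be a nonempty convex set of signals with
$K=-K$, known at both ends of the channel.

A {\em code} works as follows. At time $k$, also called slot $k$, the encoder
sends a bit $h_k$ determined by $x_1,\dots,x_k$. The decoder then outputs
$y_k\in V$ determined by $h_1,\dots,h_k$. The optimal error is
\[
E(K)=\inf_{\rm codes}\ \sup_{x\in K}\ \sup_{k\ge1}\|x_k-y_k\| .
\]

Time intervals consist of integers. Restrictions of signals to an interval $I$
carry the norm $\max_{k\in I}\|x_k\|$, whose closed unit ball is denoted by $B$.
Let $N(A,\varepsilon)$ be the least number of closed balls of radius
$\varepsilon$ covering $A$. Put $K_0=K$,
$K_s=\{x\in K:\ x_1=\dots=x_s=0\}$, and
\[
\Gamma_K(\rho)=\inf\bigl\{\varepsilon>0:\
N\bigl(K_s|_{(s,s+m]},\varepsilon\bigr)\le 2^{\rho m}
\ \hbox{ for all } s\ge0,\ m\ge1\bigr\},
\]
with $\inf\emptyset=\infty$. This is the error of non-causal coding at $\rho$
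bits per sample, when a separate code may be designed for each interval.

Our algorithm is specified in the Appendix. Its outline is the following.
\begin{enumerate}
\item The encoder forecasts the signal on future windows of many sizes. Each
forecast is quantized, ignoring what cannot yet be predicted.
\item Both sides keep weighted lists of possible futures. One bit tells whether a
quantized forecast has large weight. If so, this size needs no service for a
while, and a new list is started.
\item Otherwise a transmission is opened, whose bits bisect the weights. Smaller
windows have priority.
\item At each opening, the encoder perturbs the future signal by a bounded
amount. The perturbation makes the lists more accurate while barely lengthening
them. This keeps errors from accumulating over the scales.
\end{enumerate}

\begin{theorem}\label{T1}
For every $\eta\in(0,1)$ and $d\ge1$ there is a constant $C(\eta,d)$ such that,
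for all $V$ and $K$ as above,
\[
\Gamma_K(1)\ \le\ E(K)\ \le\ C(\eta,d)\,\Gamma_K(1-\eta).
\]
One can take $C(\eta,d)=\exp\bigl((2d/\eta)^{c}\bigr)$ with an absolute
constant $c$.
\end{theorem}

Let $\rho_*=\inf\{\rho:\Gamma_K(\rho)<\infty\}$. By the theorem, tracking with
bounded error is possible if $\rho_*<1$ and impossible if $\rho_*>1$.

Call $K$ {\em time-invariant} if $(x_{s+1},x_{s+2},\dots)\in K$ whenever
$x\in K_s$. Then only $s=0$ matters in the definition of $\Gamma_K$. Thus, if the
first $m$ samples can be encoded as a block with $2^{(1-\eta)m}$ codewords and
error $\varepsilon$, for every $m$, then $E(K)\le C(\eta,d)\varepsilon$. This is
a worst-case form of the comparison proposed in \cite{Do}.

\begin{remark}\rm
Let $x_k=x(k\delta)$ be samples of a continuous time signal with
$\|x(t)-x(k\delta)\|\le D\delta$ on $[k\delta,(k+1)\delta]$, as in \cite{Do}.
Holding $y_k$ on this interval adds at most $D\delta$ to the error.
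\end{remark}

The restrictions in Theorem \ref{T1} are needed.

\begin{theorem}\label{T2}
\begin{itemize}
\item[(i)] There is a scalar time-invariant symmetric convex class with
$\Gamma_K(1)\le2$ and $E(K)=\infty$.
\item[(ii)] For every $q\ge1$ there is a time-invariant symmetric convex class
with $V=\ell_1^{2q}$ such that $E(K)\ge q/60$, while $\Gamma_K(\rho)$ is bounded
independently of $q$ for each $\rho>0$.
\item[(iii)] For all $\rho\in(0,1)$ and $A>0$ there is a non-convex scalar class
with $E(K)\ge A$ in which, for every $m$, the continuations of any given past
over the next $m$ samples are covered by at most $2^{\rho m}$ unit balls.
\end{itemize}
\end{theorem}
All proofs are in the Appendix.

\section{Illustrative examples}
Let $(P_j)_{j\ge0}$ and $(Q_j)_{j\ge0}$ be real square summable sequences with
$P_0=1$ and $Q_0\ne0$, and let $\hat P,\hat Q$ be their Fourier series. Let $K$
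consist of the scalar solutions of
\begin{equation}\label{sys}
\sum_{j\ge0}P_jx_{k-j}=\sum_{j\ge0}Q_jw_{k-j},\qquad |w_k|\le1,
\end{equation}
with $x_k=w_k=0$ for $k\le0$. The system may be unstable and of infinite order.
For $\sigma>0$, put
\[
H(\sigma)=\frac1{4\pi}\int_{-\pi}^{\pi}
\log_2\bigl(|\hat P(\omega)|^2+\sigma^{-2}|\hat Q(\omega)|^2\bigr)\,d\omega .
\]

\begin{corollary}\label{C1}
Let $\eta\in(0,1)$. The following holds for the class (\ref{sys}), with $C_1$
and $C_2$ depending only on $\eta$.
\begin{itemize}
\item[(i)] If $H(\sigma)\le1-\eta$, then $E(K)\le C_1\sigma$.
\item[(ii)] If $\hat P=1$, then $E(K)\le C_2\sqrt{\Delta(1-\eta)}$. Here $\Delta$
is Shannon's mean square distortion-rate function of the stationary Gaussian
process with spectral density $|\hat Q|^2$.
\item[(iii)] If $\hat Q=1$ and $\sum_{j\ge1}P_j^2<3$, then $E(K)$ is bounded by a
constant depending only on this sum.
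\end{itemize}
\end{corollary}

For a system of finite order, $H(\sigma)$ decreases, as $\sigma\to\infty$, to the
sum of the binary logarithms of the moduli of the unstable poles. So (i) is a
data-rate theorem whose error bound is uniform in the order. In (ii), the left
side concerns zero delay, every admissible input, and every instant. The right
side concerns unlimited delay and the average error for Gaussian input. For
comparison with (iii), the usual no-overload argument for a one-bit predictive
coder requires $\sum_{j\ge1}|P_j|<2$.

\section{Discussion and open problems}
\begin{enumerate}
\item The best constant $C(\eta,d)$ is unbounded as $\eta\to0$ and grows at least
linearly in $d$. We do not know whether it is polynomial in $d/\eta$.
\item The code knows $K$. Unlike the algorithm of \cite{Do}, it has no provision
for recovery after a jump that takes the signal out of the class. An adaptive
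version would be of interest.
\item The code uses exponentially long lists. It is open whether an efficient
code, or one that only compares the current sample with a threshold, satisfies
Corollary \ref{C1}.
\end{enumerate}

\section*{Appendix: Proofs}
\subsection*{Proof of Theorem \ref{T1}}
All signals in $K_s$ produce the same first $s$ bits. Hence they produce at most
$2^m$ different outputs on $(s,s+m]$. This gives the lower bound.

For the upper bound, assume that $\Gamma_K(1-\eta)<\varepsilon<\infty$ and rescale
so that $\varepsilon=1/2$. Put $D_s=2K_s$. If $x,x'\in K$ agree up to time $s$,
then $x-x'\in D_s$. Also,
\begin{equation}\label{hyp}
N\bigl(D_s|_{(s,s+m]},1\bigr)\le2^{(1-\eta)m},\qquad
D_s|_{(s,s+m]}\subset 2^mB .
\end{equation}
The inclusion follows by applying the covering bound to a segment $[-u,u]$. We
shall construct a code whose error is bounded in terms of $\eta$ and $d$.

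Several ingredients are borrowed. Lemma \ref{L1} is a random covering argument in
the manner of \cite{ER}, and yields a sparse partition in the spirit of
\cite{AP}. Lemma \ref{L2} uses the familiar rescaling of packings in a convex
set. The weights are those of prediction with specialists \cite{FSSW}. Lemma
\ref{L3} uses the passage from sparse families to Carleson packing \cite{LN}, and
the last step adapts the busy period argument of deadline scheduling \cite{LL}.

\subsubsection*{Two geometric lemmas}
\begin{lemma}\label{L1}
Let $S\subset\R^n$ be bounded, convex and symmetric, with nonempty interior. Let
$\l\ge3$ be an integer. There is a map $\pi_S:\R^n\to\R^n$ such that
$u-\pi_S(u)\in\l S$ for all $u$, and $\pi_S$ takes at most
$3e^{3n/(\l-2)}\ln\bigl(4(4\l n)^n\bigr)$ values on each translate of $S$.
\end{lemma}
{\em Proof.} Measure distances in the norm $|\cdot|_S$ defined by $S$. In an
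Auerbach basis, $|u|_\infty\le|u|_S\le n|u|_\infty$. On the torus with period
$4\l$ in each coordinate, the grid with spacing $1/n$ has $\nu=(4\l n)^n$ points,
and every point is within distance $1$ of the grid.

Take a Poisson process on the torus with mean $\mu=\ln(4\nu)$ in a ball of radius
$\l-2$. Its mean in a ball of radius $\l+1$ is $\mu'=\mu(1+3/(\l-2))^n$. For a
given center, the smaller ball is empty with probability $e^{-\mu}$. The larger
one has more than $3\mu'$ points with probability at most
$e^{(e-1)\mu'-3\mu'}\le e^{-\mu}$. Since $2\nu e^{-\mu}<1$, some configuration
avoids both events at all grid points.

Extend this configuration periodically, and let $\pi_S(u)$ be one of its points
within distance $\l-1$ of $u$. The values on a translate of $S$ lie within
distance $\l+1$ of one grid point, so there are at most $3\mu'$ of them. $\Box$

\begin{lemma}\label{L2}
Let $D\ni0$ be a convex set in a normed space, with $N(D,R)\le2^m$. Let
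$\Lambda\ge1$, let $n\ge1$ be an integer, and put $R'=3R(4\Lambda)^n$. Then
$N(A,R')\le2^{m/n}$ for every $A\subset D$ of diameter at most $\Lambda R'$.
\end{lemma}
{\em Proof.} Let $Z\subset A$ have mutual distances greater than $R'$, and let
$q=1/(4\Lambda)$. The sums $\sum_{i=1}^nq^iz_i$ with $z_i\in Z$ belong to $D$. If
two sequences first differ at index $i$, their sums are at distance greater than
\[
q^iR'\Bigl(1-\frac{\Lambda q}{1-q}\Bigr)\ge\frac23\,q^nR'=2R .
\]
Hence $|Z|^n\le2^m$. A maximal $Z$ gives the required covering. $\Box$

\subsubsection*{Parameters and windows}
Let $\a$ be the power of $1/2$ in $(\eta/40,\eta/20]$, so $\a\le1/32$. Put
\[
\k=\a^6,\quad \g=\a^{18},\quad \l=2+10d/\g,\quad
a=12(\l+1)(144\l^2)^{1/\g},\quad b=3\l a .
\]
Let $G$ be the least power of two with $(1+24G\l^2)^{d/G}\le2^\g$. Let $L$ be the
least power of two such that
\begin{equation}\label{L}
L\ge G\a^{-12},\qquad 2^{-\a}+2^{-\k L}\le1,\qquad \sum_{m\ge L}2^{-\a m}\le1,
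\end{equation}
and such that the bound in Lemma \ref{L1} is at most $2^{\g m}$ whenever $m\ge L$
and $n\le dm$. The last condition can be met because
$e^{3dm/(\l-2)}\le2^{\g m/2}$. The numbers $\l$, $\ln a$, $G$ and $L$ are bounded
by polynomials in $d/\eta$.

For an integer $m\ge L$, let $g(m)$ be the largest power of two not exceeding
$\a^3m$. Call $m$ a {\em size} if $g(m)$ divides $m$. Each octave contains
$\a^{-3}$ sizes, and consecutive sizes have ratio at most $1+\a^3$. If $m$ is a
size, then $\k m$ is an integer, and it is a size when $\k m\ge L$.

Dyadic intervals are those of the form $(i2^j,(i+1)2^j]$. For a size $m$, the
{\em window} $W(s,m)$ is the union of the dyadic intervals of length $g(m)$
contained in $(s+\a m,s+m]$. Thus
\begin{equation}\label{win}
\bigl(s+(\a+\a^3)m,\ s+(1-\a^3)m\bigr]\subset W(s,m)\subset(s+\a m,\ s+m].
\end{equation}
The {\em cells} of this window are its dyadic subintervals of length $\a g(m)$.
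This length is a multiple of $G$ and exceeds $\a^4m/2$. So there are at most
$2\a^{-4}$ cells. We shall use the following property.
\begin{quote}
(W) If $s_0\le s$, then each cell of $W(s,m)$ is either contained in
$W(s_0,m_0)$ or disjoint from it.
\end{quote}
Indeed, if the windows meet, then $m_0>\a m$, and therefore $g(m_0)\ge\a g(m)$.

\subsubsection*{The code}
All choices below are made by rules fixed in advance.

The encoder keeps an offset sequence $r$, initially zero, which depends only on
the samples already observed. Put $v=x+r$. At slot $s$, let $z^s\in K$ be a
signal that begins with $x_1,\dots,x_s$ and is chosen as a function of these
samples. The encoder knows the {\em forecast} $f=z^s+r$, and
\begin{equation}\label{vf}
v-f\in D_s .
\end{equation}

Both sides know the set $X\subset K$ of signals consistent with the test and data
bits sent so far. We regard $r$, $v$ and $f$ as functions on $X$. Both sides also
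keep a family of {\em models}. A model born at time $s$ with size $m$ has the
window $W(s,m)$, a finite partition of $X$ into {\em atoms}, and a number $p>0$,
which is the weight of each of its atoms. At birth,
\[
p=2^{-(1-\eta+2\a)m}.
\]
When $X$ shrinks, the atoms are intersected with it and empty atoms are deleted.
Let $\Psi$ be the total weight of all atoms of all models.

A position in the window of a model is {\em sharp} for that model if it belongs
to the window of a transmission (see Step 3) opened after the model was born. We
shall maintain three properties.
\begin{itemize}
\item[(I1)] On each atom of a model, the values of $v_k$ have diameter at most
$b$ for every $k$ in its window, and at most $a$ if $k$ is sharp.
\item[(I2)] $\Psi\le1$.
\item[(I3)] $\|r_k\|\le G\l b$ for all $k$.
\end{itemize}

At any slot, a size is {\em quiet}, {\em busy}, or neither. At time $0$, one
model of every size $m$ is born, and $m$ is declared quiet on $(0,\k m]$. Since
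$K\subset D_0$, this model can be given at most $2^{(1-\eta)m}$ atoms, each of
diameter at most $2$ on its window. By (\ref{L}), properties (I1)--(I3) hold.

At the start of each slot $s$, all weights are multiplied by $2^{-\a}$. Slots
divisible by $1/\a$ are {\em reserved}; their use is described at the end of the
proof. In any other slot, let $m$ be the least size that is not quiet. If there
is none, the slot is idle. If $m$ is busy, the slot is a {\em data slot} of size
$m$, and Step 4 is performed. Otherwise it is a {\em test} of size $m$, and
Step 1 is performed, followed by Step 2 or Step 3.

\medskip\noindent{\bf Step 1: the test.}
Put $W=W(s,m)$ and $S=D_s|_W+aB$. The {\em label} is $\phi=\pi_S(f|_W)$. The
{\em audience} consists of the models whose windows contain $W$ and for which
every position of $W$ is sharp. On an atom of such a model, $f|_W$ lies in a
translate of $S$, by (I1) and (\ref{vf}). So the label takes at most $2^{\g m}$
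values on that atom.

Define the weight of a label value as $2^{-\g m}$ times the total weight of the
atoms of the audience on which this value occurs. By (I2), these weights sum to
at most $1$. A value is {\em heavy} if its weight exceeds $2^{-2\k m}$, and
{\em light} otherwise. There are at most $2^{2\k m}$ heavy values. The bit $h_s$
tells whether $\phi$ is heavy.

\medskip\noindent{\bf Step 2: a heavy label.}
Declare $m$ quiet on $(s,s+\k m]$. We have
\begin{equation}\label{heavy}
v|_W\in\phi+(\l+1)D_s|_W+\l aB .
\end{equation}
By (\ref{hyp}), the new set $X$ splits into at most $2^{(1-\eta+2\k)m}$ sets on
which $v|_W$ has diameter at most $2(\l+1)+2\l a\le b$. These are the atoms of a
new model of size $m$, born at time $s$. Its total weight is at most $2^{-\a m}$.

\medskip\noindent{\bf Step 3: a light label.}
Declare $m$ busy on $(s,s+\k m]$. We say that a {\em transmission} of size $m$
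with window $W$ is opened at time $s$. Its label and audience are those of
Step 1, and they stay fixed. Split the atoms of the audience according to the
label, and multiply their weights by $2^{-\g m}$.

Next, the encoder changes $r$ on every cell $J$ of $W$, as follows. Put
$S_J=D_s|_J+bB$ and $\psi=\pi_{S_J}(f|_J)$. As a function of $f|_J$, choose
\[
\theta\in\l bB\quad\hbox{such that}\quad f|_J-\theta-\psi\in\l D_s|_J ,
\]
and subtract $\theta$ from $r|_J$. Then, in each dyadic interval of length $G$ in
$J$, set one entry of $r$ to zero. The $G$ entries of such an interval are taken
in cyclic order, one for each transmission whose window contains it. Each entry
therefore receives at most $G$ corrections before it is cleared. So (I3) holds,
even just before the clearing.

It remains to restore (I1). By (W), a model whose window meets $J$ contains $J$.
Consider one of its atoms, and let $v$ and $f$ denote the values before the
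change. We split the atom three times.
\begin{itemize}
\item On the atom, $f|_J$ lies in a translate of $S_J$. Splitting according to
$\psi$ gives at most $2^{\g m}$ parts.
\item On each part, $v|_J-\theta-\psi$ ranges over a subset of $(\l+1)D_s|_J$ of
diameter at most $b+2\l b\le9\l^2a$. Apply Lemma \ref{L2} with $R=\l+1$,
$\Lambda=36\l^2$ and $n=1/\g$, so that $R'=a/4$. We obtain at most $2^{\g m}$
parts on which $v|_J-\theta$ has diameter at most $a/2$.
\item There are at most $m/G$ cleared entries, each of norm at most $3G\l^2a$.
The volume bound for coverings gives at most
$(1+24G\l^2)^{dm/G}\le2^{\g m}$ parts on which their values have diameter at most
$a/2$.
\end{itemize}
On each resulting part, the new $v|_J$ has diameter at most $a$. This restores
(I1). Over all cells, an atom is split into at most $2^{6\a^{-4}\g m}$ parts.
Divide the weight $p$ of every model whose window meets $W$ by this number.

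Step 3 does not increase $\Psi$. It affects only models whose windows meet $W$,
and it lowers their $\log_2p$ by at most
\begin{equation}\label{over}
(1+6\a^{-4})\g m\le\a^{13}m .
\end{equation}

\medskip\noindent{\bf Step 4: a data slot.}
The slot serves the current transmission of size $m$. Its label takes finitely
many values on $X$, because the forecast is bounded on the window. Give each
value the total weight of the atoms of the audience that carry it. This weight
was at most $2^{-2\k m}$ at the opening and at most doubles in one slot. So it is
now at most $2^{-\k m}$.

Divide the values greedily into two groups whose weights differ by at most
$2^{-\k m}$. The bit $h_s$ names the group containing the true label. The atoms
of the audience in the other group disappear. Now double $p$ for every model in
the audience. This step increases $\Psi$ by at most $2^{-\k m}$.

\medskip
In every case, one slot changes $\Psi$ to at most $2^{-\a}\Psi+2^{-\k L}$. So
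(I2) follows from (\ref{L}).

\subsubsection*{Counting the slots}
Fix a signal in $K$ and consider the resulting run. We record two facts.
\begin{itemize}
\item[(F1)] If $u$ is a data slot of size $m'$, then its transmission was opened
in $[u-\k m',u)$ and has its window inside $(u,u+m']$.
\item[(F2)] If $m$ is a size, then among any $m$ consecutive slots at most
$2\a m$ are reserved slots or tests of size at most $m/\k$.
\end{itemize}
Fact (F1) follows from (\ref{win}) and $\k<\a$. For (F2), note that $\a m$ of the
slots are reserved. Tests of size $m'$ are more than $\k m'$ apart, so for
$m'\le m/\k$ there are at most $2m/(\k m')$ of them. The reciprocals of all sizes
sum to at most $2\a^{-3}/L$. This gives at most $4\a^{-9}m/L\le\a m$ tests.

A data slot is {\em internal} for a model if its transmission was opened after
the model was born and has its window inside the window of the model.

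\begin{lemma}\label{L3}
A model of size $m_0$ has at most $(1-15\a)m_0$ internal slots.
\end{lemma}
{\em Proof.} We use induction on $m_0$. Let the model be born at $s_0$, with
window $W_0$ and with $n$ internal slots. Let ${\cal F}$ be the family of
transmissions opened after $s_0$ whose windows meet $W_0$, and let $\Sigma$ be
the sum of their sizes. A member of ${\cal F}$ opened at $s$ with size $m$
satisfies $s+\a m<s_0+m_0$. Hence $m<m_0/\a$, and its busy period lies in
$(s_0,s_0+m_0]$.

First consider the members of ${\cal F}$ whose windows lie in $W_0$ but whose
audiences omit our model. The window of each has a position that was not sharp at
its opening. By (W), a whole cell of it is then disjoint from the windows of all
transmissions opened earlier and after $s_0$. The cells so obtained are pairwise
disjoint subsets of $W_0$. So the sizes of these transmissions sum to at most
$2\a^{-4}m_0$, and they use at most $2\k\a^{-4}m_0\le\a m_0$ data slots.

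Every other internal slot doubles the weight $p$ of our model. At the end of slot
$s_0+m_0$ we have $p\le\Psi\le1$, since the true signal belongs to an atom.
Accounting for the initial weight, the decay, and (\ref{over}), we get
\[
0\ge\log_2p\ge-(1-\eta+2\a)m_0-\a m_0-\a^{13}\Sigma+(n-\a m_0).
\]
Thus $n\le(1-16\a)m_0+\a^{13}\Sigma$. It remains to prove that
$\Sigma\le\a^{-12}m_0$.

Take a member of ${\cal F}$, opened at $s$ with size $m$, such that
$m_1=\k m\ge L$. Then $m_1$ is a size smaller than $m_0$. It is quiet at slot
$s$, so a model of size $m_1$ was born in $[s-\k m_1,s)$. By (\ref{win}), the
window of that model contains $(s+2\a m_1,s+(1-\a)m_1]$.

Consider the $(1-4\a)m_1$ slots in $(s+2\a m_1,s+(1-2\a)m_1]$. The size $m$ is
busy throughout. So each of these slots is reserved, or is a test or data slot of
size at most $m$. By (F2), all but $2\a m_1$ of them are data slots. By (F1), the
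data slots of size at most $\a m_1$ are internal for the model of size $m_1$. By
induction there are at most $(1-15\a)m_1$ of those. Consequently, at least
$\a m_1=\a^7m$ data slots in the busy period have sizes in $(\a^7m,m]$. Assign
these slots to the transmission.

Busy periods of one size are disjoint. Hence a data slot of size $m'$ is assigned
to at most one transmission of each size in $[m',\a^{-7}m')$. The number of such
sizes is $7\a^{-3}\log_2(1/\a)\le2\a^{-4}$. All assigned slots lie in
$(s_0,s_0+m_0]$. So these transmissions contribute at most $2\a^{-11}m_0$ to
$\Sigma$.

Finally, there are at most $2\a^{-4}$ sizes with $\k m<L$. Each contributes at
most $m_0/\k$, again because its busy periods are disjoint. Therefore
$\Sigma\le4\a^{-11}m_0\le\a^{-12}m_0$. For $m_0=L$ only this last case occurs,
which starts the induction. $\Box$

\subsubsection*{Reconstruction}
Put $T=2L/\a$, and let $t>T$ be a multiple of $L$. Call a slot $u<t$ {\em clear}
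if all sizes up to $(1+\a)(t-u)$ are quiet at $u$. Slot $1$ is clear. Let $s$ be
the last clear slot with $s\le t-T$, and put $\ell=t-s$. Let $m_0$ be the largest
size not exceeding $(1+\a)\ell$. Then
$m_0\ge(1+\a)\ell/(1+\a^3)\ge\ell$. Since $m_0$ is quiet at $s$, a model of this
size was born in $[s-\k m_0,s)$. By (\ref{win}), its window contains
\begin{equation}\label{last}
\bigl(s+2\a\ell,\ t+(\a-4\a^3)\ell\bigr].
\end{equation}
In particular it contains $(t,t+L]$, because $\ell\ge T$.

No slot $u\in(s+2\a\ell,t-T]$ is clear. So each is reserved, or is a test or data
slot of some size $m'\le(1+\a)(t-u)$. Such a size satisfies
$u+m'\le t+(\a-2\a^2)\ell$. By (F1) and (\ref{last}), all these data slots are
internal for the model. Lemma \ref{L3} and (F2) give
\[
(1-2\a)\ell-T\le(1-13\a)m_0\le(1-12\a)\ell .
\]
Hence $\ell\le T/(10\a)$ and $m_0\le L/\a^2$.

Both sides can identify this model by time $t-T$. If it was born at time $0$, put
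$\phi=0$; then (\ref{heavy}) holds at its birth. Otherwise, let $\phi$ be the
heavy label of the test at which it was born. The index of $\phi$ among the heavy
values takes at most $2\k m_0\le\a L$ bits. The encoder sends it in the $\a L$
reserved slots of $(t-L,t]$.

The decoder outputs $y_k=\phi_k$ for $k\in(t,t+L]$. Apply (\ref{heavy}) and (I3)
at the birth of the model, together with (\ref{hyp}). This gives
\[
\|x_k-y_k\|\le(\l+1)2^{L/\a^2}+\l a+G\l b .
\]
For $k\le T+L$ the decoder outputs $0$, and the same bound holds by (\ref{hyp}).
Undo the scaling and let $\varepsilon$ decrease to $\Gamma_K(1-\eta)$. The
theorem follows, with a constant equal to twice the last bound. Its logarithm is
bounded by a polynomial in $d/\eta$. $\Box$

\subsection*{Proof of Corollary \ref{C1}}
(i) The class is symmetric, convex and time-invariant. On $(0,m]$ we have $x=Mw$,
where $M={\bf P}^{-1}{\bf Q}$ and ${\bf P},{\bf Q}$ are the lower triangular
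Toeplitz matrices of the two filters. We claim that
\[
\det({\bf I}+\sigma^{-2}MM^\top)
=\det({\bf P}{\bf P}^\top+\sigma^{-2}{\bf Q}{\bf Q}^\top)\le2^{2mH(\sigma)} .
\]
The equality holds since $\det{\bf P}=1$. For the inequality, let
$U=P*\xi+\sigma^{-1}Q*\zeta$, where $\xi,\zeta$ are independent two-sided
standard Gaussian white noises. The second matrix is the covariance of
$(U_1,\dots,U_m)$ given the noises up to time $0$. It is dominated by the
covariance given only the past of $U$. The determinant of the latter is
$2^{2mH(\sigma)}$, by the Kolmogorov--Szeg\H{o} formula.

We now use the small ball method of \cite{KL}. Let $Y=A(M\zeta+\sigma\xi)$, where
$A>0$ and the noises are restricted to $(0,m]$. The density of $Y$ is at least
$2^{-mH(\sigma)}$ times that of $A\sigma\xi$. A shift of $\zeta$ by $w/A$
multiplies the probability of a symmetric event by at least $e^{-m/(2A^2)}$.
Hence, for every $x\in K|_{(0,m]}$,
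\[
\Pr(Y\in x+A^2\sigma B)\ge2^{-mH(\sigma)}e^{-m/(2A^2)}\Pr(|\xi_1|\le A)^m
\ge2^{-(1-\eta/2)m},
\]
if $A=A(\eta)$ is large enough. So at most $2^{(1-\eta/2)m}$ of these balls can
be pairwise disjoint, and $\Gamma_K(1-\eta/2)\le2A^2\sigma$. Apply Theorem
\ref{T1}.

(ii) Put $F=|\hat Q|^2$. By reverse water-filling \cite{CT}, there is $\tau>0$
such that $\frac12\log_2^+(F/\tau)$ has mean $1-\eta$ over $[-\pi,\pi]$, and
$\min(F,\tau)$ has mean $\Delta=\Delta(1-\eta)$. We have
\[
\log(1+F/\sigma^2)\le\log^+(F/\tau)+\log\bigl(1+\min(F,\tau)/\sigma^2\bigr).
\]
Jensen's inequality gives $H(\sigma)\le1-\eta+\frac12\log_2(1+\Delta/\sigma^2)$.
Take $\sigma^2=2\Delta/\eta$ and use (i) with $\eta/2$.

(iii) By Jensen's inequality,
$H(\sigma)\le\frac12\log_2\bigl(1+\sum_{j\ge1}P_j^2+\sigma^{-2}\bigr)$. This is
less than $1$ for large $\sigma$, and (i) applies. $\Box$

\subsection*{Proof of Theorem \ref{T2}}
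(i) Take the standard critical system $x_k=2x_{k-1}+w_k$, with $x_0=0$ and
$|w_k|\le1$. Then $|x_m|<2^m$ and $|x_k-2^{k-m}x_m|<1$ for $k\le m$. Quantizing
$x_m$ with $m$ bits shows that $\Gamma_K(1)\le2$.

For a causal code, suppose that the values of $x_k$ consistent with some
attainable bit string have closure of length $l$. The possible values of
$x_{k+1}$ then have length at least $2l+2$. One value of the next bit retains a
set whose closure has length at least $l+1$. So the worst error at time $k$ is at
least $k/2$.

The same argument explains the claim about $\eta\to0$ in Section 4. Replace all
samples after a fixed time $n$ by zero, and double the quantization step. The
resulting class has $\Gamma_K(1-1/n)\le3$ and $E(K)\ge n/2$.

(ii) For $0\le j<q$, let $w_j$ range over the sequences that vanish for $k\le0$
and satisfy $|w_j(k)|\le1$ and $\sum_k|w_j(k)|\le2^j$. Put
\[
x_k=\bigl(w_j(k-2^j),\ w_j(k)/q\bigr)_{0\le j<q}\in\ell_1^{2q}.
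\]
This class is symmetric, convex and time-invariant.

To encode it on $(0,m]$, ignore the components $w_j(k)/q$, at a cost of $1$. Of
the other components, only those with $2^j<m$ are nonzero. Number them
$i=0,1,\dots$ in decreasing order of $j$, so that $2^j\le2^{-i}m$. Ignore those
with $i<i_0$, and round the rest towards zero to multiples of $2^{-i/2}$.
Component $i$ becomes an integer vector with $m$ entries and $\ell_1$-norm at
most $2^{-i/2}m$. There are at most $\exp(O(i2^{-i/2}m))$ such vectors. For large
$i_0=i_0(\rho)$, the product of these counts is at most $2^{\rho m}$. Thus
$\Gamma_K(\rho)\le i_0+5$.

For the lower bound, fix a code with error $\varepsilon$. Let $\tau$ be uniform
on $(2^{q-1},2^q]$, and let $J_j=(a_j,a_j+2^j]$ be the dyadic interval of length
$2^j$ containing $\tau$. Independently, let all coordinates of the vectors
$Z_k\in\R^q$ be independent and uniform on the $16$ points $-1,-13/15,\dots,1$.
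Set $w_j(k-2^j)=Z_k(j)$ for $k\in J_j$, and $w_j=0$ elsewhere.

The string $\beta_j$ of bits sent up to time $t_j=a_j-2^j$ is a function of $Z$
and $J_j$. Put $F_j=2^{-j}I(Z|_{J_j};\beta_j\mid J_j)$, where $I$ is mutual
information. Then $F_{q-1}=0$. Given $J_j$, the choice of its half $J_{j-1}$ is
independent of $(Z,\beta_j)$, and the restrictions of $Z$ to the two halves are
independent. Hence $I(Z|_{J_{j-1}};\beta_j\mid J_{j-1})\le2^{j-1}F_j$. Since
$t_{j-1}-t_j\le2^j$, we get $F_{j-1}\le F_j+2$.

As $t_0=\tau-2$, it follows that $I(Z_\tau;h_1,\dots,h_\tau\mid\tau)\le2q$. So
$Z_\tau$ retains at least $2q$ bits of conditional entropy. Round the
corresponding coordinates of $y_\tau$ to the $16$ points. At most $15\varepsilon$
of them are wrong. Fano's inequality for each coordinate gives
$2q\le q+60\varepsilon$.

(iii) Choose $m$ with $n=\lfloor2^{\rho m}\rfloor>1/\rho$, and then a large $t$.
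Let $S_0$ consist of $\lfloor2^{\rho t}\rfloor$ multiples of $3A$. Take one signal
for each chain $S_0\supset S_1\supset\dots\supset S_t$ with
$|S_s|=\lfloor2^{\rho(t-s)}\rfloor$. For $s<t$, its sample $x_s\in[0,1]$ is a
name for $S_s$. The sample $x_t$ is the element of $S_t$, and later samples
vanish. The continuations of a past of length $s<t$ are covered by one unit ball
before time $t$, and by $|S_s|$ unit balls on any longer interval. This gives the
covering condition.

A code with error at most $A$ identifies $x_t$. Each string of $t-m$ bits allows
at most $2^m$ identified values, and these must include all of $S_{t-m}$. Any
$n$-element subset of $S_0$ can occur as $S_{t-m}$. Therefore
$\binom{|S_0|}{n}\le2^{t}2^{mn}$. Since $\rho n>1$, this fails for large $t$.
$\Box$

\end{document}
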